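\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}
\usepackage[numbers,sort&compress]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}

\newcommand{\floor}[1]{\lfloor #1 \rfloor}
\newcommand{\ceil}[1]{\lceil #1 \rceil}
\newcommand{\ind}[1]{\mathrm{I}(#1)}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\cC}{\mathcal{C}}

\begin{document}

\title{A short proof of the Ansari-Bradley bounds\\ with arbitrarily missing data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work gives a short proof of the theorem of Zeng, Adams and Bodenham that determines the smallest and largest values of the Ansari-Bradley test statistic when arbitrary observations are missing from two samples of distinct values. The original argument passes through 24 lemmas and propositions. Ours consists of two inequalities, each with an equality case. The values missing from the first sample are handled by the triangle inequality, applied to the ranks of the second sample. The values missing from the second sample are handled by a single count. No induction is needed, and the four parity cases of the theorem appear only when floors and ceilings are written out. The proof also shows that each bound can be found from a median, in linear time once the data are sorted.
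\end{abstract}

\section{Introduction}

When some observations are missing, a two-sample test statistic cannot be evaluated, and deleting or imputing those observations may inflate the Type I error. One remedy is to find the smallest and largest values that the statistic could have taken, and to report significance only when the whole range is significant. This requires no model for why the data are missing, but it does require solving an optimization problem over all possible missing values.

For the Wilcoxon-Mann-Whitney location test, this approach was developed by \citet{zeng2024two}. The statistic there is monotone in each observation, so the extreme cases send the missing values to the ends of the real line. The Ansari-Bradley scale statistic \citep{ansari1960} is less convenient. It sums the distances of the ranks of one sample from the middle rank, and moving a missing value can push some of these ranks towards the middle and others away from it.

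The exact bounds for this statistic were found by \citet[Theorem~3.6]{zeng2025scale}. For samples $X$ and $Y$, the minimum is attained by placing the missing values of $X$ in the middle and dividing those of $Y$ between the two ends. Their proof first moves one value by one rank, extends this by several inductions, tracks the ranks of the other values after each move, and treats odd and even sample sizes separately.

This work proves the same theorem, under the same hypotheses, directly from the definition of rank. The main idea is to measure the effect of the missing values of $X$ on the \emph{other} sample. Inserting $p$ values changes the distance of any existing rank from the middle by at most $p/2$, and inserting them in the middle increases every such distance by exactly $p/2$. Since the statistics of the two samples have a constant sum, it follows that the missing values of $X$ contribute at least a fixed constant, and can contribute exactly that constant. They can therefore be deleted from the problem. After this, sending each missing value of $Y$ to its nearer end moves every remaining rank of $X$ towards the middle.

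\section{Background}

\subsection{The Ansari-Bradley test}

It is convenient to measure ranks from the middle of the sample.

\begin{definition}
Let $Z$ be a finite set of real numbers. The \emph{rank} and the \emph{centred rank} of $z\in Z$ are
\[
R(z,Z)=|\{w\in Z: w\le z\}|,\qquad D(z,Z)=R(z,Z)-\frac{|Z|+1}{2}.
\]
The \emph{lower half} of $Z$ consists of its $\floor{|Z|/2}$ smallest values, and the \emph{upper half} consists of the rest.
\end{definition}

The centred rank is negative on the lower half and non-negative on the upper half.

\begin{definition}
For disjoint finite sets $X,Y\subset\mathbb{R}$, the Ansari-Bradley test statistic is
\[
T(X,Y)=\sum_{x\in X}|D(x,X\cup Y)|.
\]
\end{definition}

This is the normalization of \cite{zeng2025scale}. If $N=|X\cup Y|$, the two samples together occupy the ranks $1,\ldots,N$, and pairing rank $i$ with rank $N+1-i$ gives
\begin{equation}\label{eq:sum}
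T(X,Y)+T(Y,X)=\sum_{i=1}^{N}\left|i-\frac{N+1}{2}\right|
=\sum_{i=1}^{\floor{N/2}}(N+1-2i)=\floor{N^2/4}.
\end{equation}

\subsection{Missing values}

From now on $X$ and $Y$ have sizes $n,m\ge1$, and only the subsets $X'\subseteq X$ and $Y'\subseteq Y$, of sizes $n'$ and $m'$, are observed. Either subset may be empty. We write
\[
N=n+m,\qquad p=n-n',\qquad q=m-m',\qquad L=n'+m=N-p.
\]
Thus $p$ and $q$ count the missing values, and $L$ is the size of $X'\cup Y$. A \emph{completion} is any choice of the missing values for which all $N$ values are distinct. The minimum and maximum of $T(X,Y)$ over all completions are denoted by $T_{\min}(X,Y)$ and $T_{\max}(X,Y)$.

\subsection{Related work}

Worst-case bounds over missing values were used by \citet{horowitz2000} in the analysis of randomized experiments. Besides the location and scale statistics above, Zeng, Adams and Bodenham have obtained such bounds for the Maximum Mean Discrepancy \citep{zeng2025mmd} and for Spearman's footrule \citep{zeng2025footrule}. Their scale test is implemented in the R package \texttt{abwm} \citep{abwm}.

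The closest work is \cite{zeng2025scale}, which contains the only earlier proof of the theorem that we know. We take from it the statement, the form of the extremal completions, the plan of treating each sample in turn, and the use of identity~\eqref{eq:sum}, which is Lemma~C.1 there. Our Proposition~\ref{prop:x} corresponds to its Theorem~3.3, and our Proposition~\ref{prop:y} to its Lemmas~D.1 and~D.2 together with its Proposition~C.7. Our contribution is a direct proof of each proposition, and a way of combining them that avoids checking that the two placements are compatible, as is done in its Proposition~D.4. None of these results is assumed below.

\section{Main Results}

Section~\ref{sec:bounds} states the two inequalities and the theorem, which are proved in full in the Supplementary Material. Section~\ref{sec:test} recalls the consequence for testing.

\subsection{Bounding the test statistic}\label{sec:bounds}

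We begin with the values missing from $X$. Their smallest possible contribution depends only on the sample sizes.

\begin{definition}
Let $\gamma=\floor{N^2/4}-\floor{L^2/4}-mp/2$.
\end{definition}

\begin{proposition}\label{prop:x}
Every completion satisfies
\[
T(X,Y)\ge T(X',Y)+\gamma.
\]
Equality holds if all values of $X\setminus X'$ lie above the lower half and below the upper half of $X'\cup Y$.
\end{proposition}

\begin{proof}
See Section~\ref{app:x} of the Supplementary Material.
\end{proof}

This leaves $T(X',Y)$, which involves only the values missing from $Y$. If $k$ of these lie above all the observed values and the other $q-k$ lie below all of them, then each $x\in X'$ has rank $R(x,X'\cup Y')+q-k$ in $X'\cup Y$. Hence $T(X',Y)$ equals the quantity $g(k)$ defined next.

\begin{definition}\label{def:g}
For $k\in\{0,\ldots,q\}$, let
\[
g(k)=\sum_{x\in X'}\left|R(x,X'\cup Y')+q-k-\frac{L+1}{2}\right|.
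\]
Let $h=\ceil{L/2}$ and $K=\{k\in\{0,\ldots,q\}: 0\le h-k\le n'+m'\}$.
\end{definition}

\begin{proposition}\label{prop:y}
For any completion, let $k$ be the number of values of $Y\setminus Y'$ in the upper half of $X'\cup Y$. Then $k\in K$ and
\[
T(X',Y)\ge g(k).
\]
\end{proposition}

\begin{proof}
See Section~\ref{app:y} of the Supplementary Material.
\end{proof}

The following notation is needed only to display the theorem in the form given in \cite{zeng2025scale}.

\begin{definition}\label{def:f}
Let $\cC(1),\cC(2),\cC(3),\cC(4)$ be the cases in which $(N,p)$ is (odd, even), (odd, odd), (even, odd) and (even, even), respectively. Let
\begin{align*}
a&=\max\{(m-n'-2m'+1)/2,\,0\}, & b&=\min\{(m+n'+1)/2,\,q\},\\
c&=\max\{(m-n'-2m')/2,\,0\}, & d&=\min\{(m+n')/2,\,q\}.
\end{align*}
Let $u_1,\ldots,u_{n'}$ be the centred ranks of the values of $X'$ in $X'\cup Y'$. For $k\in\{0,\ldots,q\}$ put $t=k-q/2$, and, with $\mathrm{I}$ the indicator function, put
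\[
A_i=\ind{u_i<\min\{0,t\}},\qquad C_i=\ind{u_i>\max\{0,t\}},\qquad B_i=1-A_i-C_i.
\]
With $\sgn(t)=1$ for $t\ge0$ and $\sgn(t)=-1$ otherwise, define
\[
f(k)=t\sum_{i=1}^{n'}(A_i-C_i)+\sgn(t)\sum_{i=1}^{n'}B_i\,(t-2u_i).
\]
This is the function $f_{X',Y',m}(k)$ of \cite[Definition~3.4]{zeng2025scale}.
\end{definition}

\begin{theorem}\label{thm:main}
For any observed subsets $X'$ and $Y'$,
\begin{align}
T_{\min}(X,Y)&=\gamma+\min_{k\in K}g(k)=\gamma+\min_{0\le k\le q}g(k),\label{eq:min}\\
T_{\max}(X,Y)&=\floor{N^2/4}-T_{\min}(Y,X),\label{eq:max}
\end{align}
where $k$ ranges over integers. Written out,
\begin{equation}\label{eq:cases}
T_{\min}(X,Y)=T(X',Y')+
\begin{cases}
\min_{a\le k\le b}f(k)+(n^2-n'^2)/4 & \text{in case }\cC(1),\\
\min_{c\le k\le d}f(k)+(n^2-n'^2-1)/4 & \text{in case }\cC(2),\\
\min_{a\le k\le b}f(k)+(n^2-n'^2+1)/4 & \text{in case }\cC(3),\\
\min_{c\le k\le d}f(k)+(n^2-n'^2)/4 & \text{in case }\cC(4).
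\end{cases}
\end{equation}
\end{theorem}

\begin{proof}
See Section~\ref{app:general} of the Supplementary Material.
\end{proof}

Equations~\eqref{eq:max} and~\eqref{eq:cases} are Theorem~3.6 of \cite{zeng2025scale}. The second equality in~\eqref{eq:min} shows in addition that the restrictions on $k$ in~\eqref{eq:cases} can be dropped.

\begin{remark}
The minimum over $k$ needs no search. If $X'$ is empty then $g=0$. Otherwise $g(k)=\sum_{x\in X'}|v_x-k|$, where $v_x=R(x,X'\cup Y')+q-(L+1)/2$. As a function of a real variable this is convex, and is minimized at any median $v$ of the numbers $v_x$. Its minimum on $\{0,\ldots,q\}$ is therefore attained at $\floor{\bar v}$ or $\ceil{\bar v}$, where $\bar v=\min\{\max\{v,0\},q\}$. Both bounds thus take $O(N)$ operations after sorting, compared with the $O(N^2)$ of \cite[Remark~1]{zeng2025scale}.
\end{remark}

\begin{remark}
The documentation of \cite{abwm} considers $X'=\{3.5,6.2,7.6,9.2\}$ and $Y'=\{-1.7,-0.5,1.3\}$ with $p=q=1$. Here $\gamma=2$, $g(0)=8$ and $g(1)=5$, so $T_{\min}(X,Y)=7$. Exchanging the samples gives $\gamma=3/2$, $g(0)=9/2$ and $g(1)=15/2$, so $T_{\max}(X,Y)=20-6=14$. These agree with the bounds reported there.
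\end{remark}

\subsection{Determining statistical significance}\label{sec:test}

The test of \cite{zeng2025scale} rejects the null hypothesis when the interval $[T_{\min}(X,Y),T_{\max}(X,Y)]$ lies inside the rejection region of the complete-data Ansari-Bradley test. The true samples form a completion, so their statistic lies in this interval. Hence the test rejects only when the complete-data test would reject, and its Type I error is no larger, whatever the missingness mechanism.

\section{Conclusion}

The tight bounds for the Ansari-Bradley statistic follow from one use of the triangle inequality and one comparison of ranks. The first step removes the values missing from $X$ at a cost that does not depend on $Y$, so the two samples never have to be optimized jointly. Like the original theorem, the argument assumes distinct values, and we have not addressed tied data.

\section*{Supplementary Material}

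\appendix

\section{Lower bound with missing values in $X$}\label{app:x}

\begin{proof}[Proof of Proposition~\ref{prop:x}]
Fix $y\in Y$, and let $j$ be the number of values of $X\setminus X'$ below $y$. Passing from $X'\cup Y$ to $X\cup Y$ raises the rank of $y$ by $j$ and the middle rank by $p/2$, so
\begin{equation}\label{eq:shift}
D(y,X\cup Y)=D(y,X'\cup Y)+(j-p/2).
\end{equation}
Since $|j-p/2|\le p/2$, taking absolute values and summing over the $m$ values of $Y$ gives
\begin{equation}\label{eq:triangle}
T(Y,X)\le T(Y,X')+mp/2.
\end{equation}
By~\eqref{eq:sum}, applied to $(X,Y)$ and to $(X',Y)$, this says
\[
\floor{N^2/4}-T(X,Y)\le\floor{L^2/4}-T(X',Y)+mp/2,
\]
which is the required inequality.

If $X\setminus X'$ lies between the two halves of $X'\cup Y$, then $j-p/2$ equals $-p/2$ when $D(y,X'\cup Y)<0$, and equals $p/2$ when $D(y,X'\cup Y)\ge0$. By~\eqref{eq:shift}, every absolute centred rank of $Y$ then grows by exactly $p/2$, so~\eqref{eq:triangle} is an equality.
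\end{proof}

\section{Lower bound with missing values in $Y$}\label{app:y}

\begin{proof}[Proof of Proposition~\ref{prop:y}]
All halves below are halves of $X'\cup Y$. The upper half has $h$ values, of which $k$ are missing and $h-k$ are observed. Hence $k\in K$.

Fix $x\in X'$ and put $r=R(x,X'\cup Y)$. Let $S$ consist of the observed values that are at most $x$, together with the $q-k$ missing values in the lower half. Then
\[
|S|=R(x,X'\cup Y')+q-k.
\]
If $x$ is in the lower half, then $S$ contains every value of $X'\cup Y$ up to $x$, and is contained in the lower half. If $x$ is in the upper half, then $S$ contains $x$ and the whole lower half, and contains nothing above $x$. These two cases give, respectively,
\[
r\le|S|\le\floor{L/2}\qquad\text{and}\qquad\floor{L/2}+1\le|S|\le r.
\]
Either way $|S|$ lies between $r$ and $(L+1)/2$, so
\[
\left|r-\frac{L+1}{2}\right|\ge\left||S|-\frac{L+1}{2}\right|.
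\]
Summing over $x\in X'$ gives $T(X',Y)\ge g(k)$.
\end{proof}

\section{Lower and upper bounds in the general case}\label{app:general}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For any completion, Propositions~\ref{prop:x} and~\ref{prop:y} give some $k\in K$ with
\[
T(X,Y)\ge\gamma+T(X',Y)\ge\gamma+g(k).
\]
Conversely, take any $k\in\{0,\ldots,q\}$. Place $k$ missing values of $Y$ above all the observed values and the other $q-k$ below them, so that $T(X',Y)=g(k)$. Then place the missing values of $X$ between the two halves of $X'\cup Y$. By Proposition~\ref{prop:x}, this completion has $T(X,Y)=\gamma+g(k)$. Therefore
\[
\gamma+\min_{k\in K}g(k)\le T_{\min}(X,Y)\le\gamma+\min_{0\le k\le q}g(k)\le\gamma+\min_{k\in K}g(k),
\]
which proves~\eqref{eq:min}. Equation~\eqref{eq:max} holds because every completion satisfies~\eqref{eq:sum}.

It remains to rewrite $\gamma$, $K$ and $g$ in the notation of~\eqref{eq:cases}. Note that $L=N-p$ is odd in cases $\cC(1)$ and $\cC(3)$, and even in cases $\cC(2)$ and $\cC(4)$.

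First, $4\floor{s^2/4}=s^2-\ind{s\text{ odd}}$ for every integer $s$, and $N^2-L^2-2mp=n^2-n'^2$. Hence
\[
4\gamma=n^2-n'^2+\ind{L\text{ odd}}-\ind{N\text{ odd}},
\]
which gives the four constants.

Second, $K$ consists of the integers from $\max\{h-n'-m',0\}$ to $\min\{h,q\}$. For odd $L$ we have $h=(m+n'+1)/2$, and these endpoints are $a$ and $b$. For even $L$ we have $h=(m+n')/2$, and they are $c$ and $d$.

Third, since $L=n'+m'+q$, we have $g(k)=\sum_i|u_i-t|$, while $T(X',Y')=\sum_i|u_i|$. The difference $|u_i-t|-|u_i|$ equals $t$ if $A_i=1$, equals $-t$ if $C_i=1$, and equals $\sgn(t)(t-2u_i)$ if $B_i=1$. Thus $g(k)=T(X',Y')+f(k)$, and~\eqref{eq:cases} follows from~\eqref{eq:min}.
\end{proof}

\begin{thebibliography}{9}

\bibitem[Ansari and Bradley(1960)]{ansari1960}
A.~R. Ansari and R.~A. Bradley.
Rank-sum tests for dispersions.
\emph{The Annals of Mathematical Statistics}, 31(4):1174--1189, 1960.

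\bibitem[Horowitz and Manski(2000)]{horowitz2000}
J.~L. Horowitz and C.~F. Manski.
Nonparametric analysis of randomized experiments with missing covariate and outcome data.
\emph{Journal of the American Statistical Association}, 95(449):77--84, 2000.

\bibitem[Zeng(2025)]{abwm}
Y.~Zeng.
\emph{abwm: Ansari-Bradley Test with Arbitrarily Missing Data}.
R package version 0.1.0, CRAN, 2025.

\bibitem[Zeng et~al.(2024)]{zeng2024two}
Y.~Zeng, N.~M. Adams and D.~A. Bodenham.
On two-sample testing for data with arbitrarily missing values.
arXiv:2403.15327, 2024.

\bibitem[Zeng et~al.(2025a)]{zeng2025footrule}
Y.~Zeng, N.~M. Adams and D.~A. Bodenham.
Exact bounds of Spearman's footrule in the presence of missing data with applications to independence testing.
arXiv:2501.11696, 2025.

\bibitem[Zeng et~al.(2025b)]{zeng2025mmd}
Y.~Zeng, N.~M. Adams and D.~A. Bodenham.
MMD two-sample testing in the presence of arbitrarily missing data.
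\emph{Transactions on Machine Learning Research}, 2025.

\bibitem[Zeng et~al.(2025c)]{zeng2025scale}
Y.~Zeng, N.~M. Adams and D.~A. Bodenham.
Scale two-sample testing with arbitrarily missing data.
arXiv:2509.20332, 2025.

\end{thebibliography}

\end{document}
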